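# ON THE COST OF INVERTING NONPLANAR CONTACT CIRCUITS

Claude

*Autonomous unpublished manuscript*

A planar contact circuit can be inverted without adding contacts. It is proved that for nonplanar circuits the number of contacts may have to grow by an unbounded factor, whatever method of synthesis is used. The circuit in which every two of $n$ nodes are joined by a separately controlled contact has $n(n-1)/2$ contacts. For all sufficiently large $n$, every inverse of this circuit, built from make and break contacts in any arrangement but without rectifiers, has more than $n^2(\log n)^{1/30}$ contacts. It follows also that undirected $s$–$t$ connectivity has no deterministic branching programs of size linear in the number of variables.

## 1. Posing of the Problem

A contact circuit is an undirected multigraph with two poles, each edge of which is a make contact $x$ or a break contact $\bar x$ of some variable. It realizes the Boolean function which equals 1 when the poles are joined by a path of closed contacts. Permanently closed edges, called wires, are allowed free of charge, since they can be contracted. We write $L(f)$ for the least number of contacts needed to realize $f$. Logarithms are to base 2.

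Shannon [1] showed that the dual of a planar circuit gives an inverse with the same number of contacts. By Whitney's theorem [2], a nonplanar graph has no dual. Oifa [3] inverts a nonplanar circuit by splitting it into planar parts, inverting these, and simplifying the result. In the example worked there the original number of contacts is recovered, but it is remarked that this cannot always be achieved.

The absence of a dual does not tell us what inversion costs, since an economical inverse need not resemble the given circuit. The question behind these constructions is therefore the following. *Is there a constant $C$ such that $L(\bar f)\le C\,L(f)$ for all $f$?*

It is known that $L(\bar f)$ is at most a polynomial in $L(f)$. This follows from the existence of universal traversal sequences [4], and Nisan and Ta-Shma [5] gave an explicit construction. Large gaps between a function and its negation are known in restricted or different models:

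- when the inverse circuit may contain only break contacts [6, 7];
- for nondeterministic programs which read each variable few times [8];
- recently, for two-way nondeterministic automata [9].

For unrestricted contact circuits, no example with an unbounded ratio appears to have been published, and the standard methods do not supply one. Nechiporuk's method [10, 11] gives the same bound for $f$ and $\bar f$. Razborov's superlinear bound [12] for the majority function concerns a self-dual function. A method which is also valid for span programs [13] cannot succeed, since a circuit for $f$ gives span programs of the same size for both $f$ and $\bar f$.

We show that the answer to the question is negative.

## 2. Basic Result

Let the variables correspond to the edges of the complete graph on $n$ vertices, two of which are $s$ and $t$. An input is thus a graph on these vertices. Let $C_n$ equal 1 when $s$ and $t$ are connected in this graph. The complete graph itself realizes $C_n$, and every variable is essential, so $L(C_n)=n(n-1)/2$.

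**Theorem.** *Let $n$ be sufficiently large. Suppose that a contact circuit conducts on every graph in which $s$ and $t$ are disconnected, and is open on every graph which contains a path of seven edges from $s$ to $t$. Then it has more than $n^2(\log n)^{1/30}$ contacts.*

**Corollary 1.** *For $f=C_n$ and all sufficiently large $n$,*
$$L(\bar f)>L(f)\,(\log L(f))^{1/30}.$$
*The same bound holds for the function dual to $f$.*

The dual function is obtained from $\bar f$ by interchanging make and break contacts, which does not alter the size.

**Corollary 2.** *For all sufficiently large $n$, every deterministic branching program for $C_n$ has more than $\frac12 n^2(\log n)^{1/30}$ nodes.*

Indeed, forget the directions of the arcs of such a program. On each input the closed contacts then form two trees, one for each sink. Taking the source and the rejecting sink as poles gives a circuit for $\overline{C_n}$.

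The theorem is proved by testing a supposed small circuit on graphs made of many paths of three edges, called legs. In sections 3 and 4 we find legs whose ends can be exchanged in such a way that, inside the circuit, only the ends of a few edges are exchanged. In section 5 we use harmless exchanges to shorten the conducting paths of the circuit as far as possible. A parity argument then shows that one more exchange can connect $s$ with $t$ while the circuit still conducts.

Several devices are borrowed. Exchanging the ends of two edges is familiar from lower bounds for connectivity in logic [14], and the shortening step is related in spirit to traps for automata in graphs [15]. The selection of variables whose contacts are well separated goes back to Alon and Maass [16]. The second step of Appendix 1 is the usual passage to a spread family [17]. Lemma 4 is the method of Kleitman and Winston [18], in the sampling form of [19]. All the statements we need are proved below.

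## 3. Preparation of the Circuit

### a) Constants

Suppose that a circuit $M$ satisfies the hypotheses of the theorem and has at most $n^2(\log n)^{1/30}$ contacts. Put
$$k=\lceil 2000(\log n)^{1/30}\rceil,\qquad \kappa=4k,\qquad r=3\kappa,\qquad N=\lfloor n/3\rfloor .$$
All inequalities are asserted for sufficiently large $n$, and hence large $\kappa$. We use the constants
$$\eta_1=2^{-\kappa^2},\quad T=2^{\kappa^3},\quad \eta_2=2^{-\kappa^5},\quad \eta=2^{-\kappa^6},\quad \Lambda=2^{\kappa^{15}},$$
$$T_0=T^3,\qquad m=\Lambda^{12},\qquad \theta=\Lambda^{-60},\qquad \varepsilon=\Lambda^{-\kappa/2}.$$
Since $\log n\ge\kappa^{29}$, we have $N\ge\Lambda^{\kappa^{13}}$. The word *vertex* will refer to the input graph, and the word *node* to the circuit.

### b) Choice of Vertices

Call an edge *rare* if its variable has at most $k$ contacts, and *frequent* otherwise. There are at most $n^2/2000$ frequent edges. Hence at most $n/10$ vertices meet more than $n/100$ of them. We discard these vertices, and make all the following choices, disjointly, among the remaining vertices other than $s$ and $t$.

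Choose vertices $s'$ and $t'$. Choose a set $\mathcal A$ of $T_0$ vertices joined to $s'$ by rare edges, and a set $\mathcal B$ of $T_0$ vertices joined to $t'$ by rare edges. The edges $s'A$ and $Bt'$, for $A\in\mathcal A$ and $B\in\mathcal B$, are called *switches*.

At most $n/25$ vertices have frequent edges to more than a quarter of $\mathcal A$, and the same is true of $\mathcal B$. Avoiding these vertices, choose a set $U$ of $N$ *rows* and a set $V$ of $N$ *columns*. Every row has rare edges to at least $N/2$ columns.

In all our inputs the edges $ss'$ and $tt'$ are present, and all other frequent edges are absent. We replace the contacts of these fixed variables by wires or delete them, as appropriate. From now on, a variable means one of the remaining rare edges.

### c) Arrangement of the Nodes on a Line

Let $G$ be the graph formed by the nodes, wires and break contacts of $M$. We may assume the following.

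1. Each component of $G$ has a path through all its nodes. We denote the union of these paths by $F$.
2. Each variable has $\kappa$ numbered nodes, called its *ports*, which include the ends of all its contacts. The ends of contacts are all distinct, and different variables have different ports.

To arrange this, walk around a spanning tree of each component, traversing every tree edge twice. Replace each visit to a node by a long path of wires, and join consecutive visits by a copy of the edge traversed. Join the visits to the same node by wires, and attach the other contacts to unused nodes of the new paths. The function realized is unchanged, and each variable now has at most $2k$ contacts. Further unused nodes serve as dummy ports.

We order all the nodes linearly, so that each path of $F$ is an interval traversed in order.

**Lemma 1.** *There are a nonempty set $E$ of rare edges between rows and columns, a partition $\{1,\dots,\kappa\}=I\cup J$, and intervals of nodes $D_l(g)$ containing the $l$-th port of $g\in E$, with the following properties.*

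*(a) For $l\in I$, the interval $D_l(uv)$ depends only on the row $u$.*

*(b) Each row and each column meets at most $\varepsilon|E|$ edges of $E$. For each $l$, each node lies in $D_l(g)$ for at most $\varepsilon|E|$ edges $g$.*

*(c) Put $w(uv)=\big(v,(D_l(uv))_{l\in J}\big)$, and let $W$ be the set of values of $w$ on $E$. Let $y$ be any function of the row with at most $\Lambda^{\kappa^2}$ values. Denote by $E_y$ and $E_{y,w}$ the sets of edges of $E$ with the indicated values. Then all but at most $\eta|E|$ edges belong to sets $E_{y,w}$ for which*
$$|E_{y,w}|\le\Lambda\,|E_y|/|W|. \tag{1}$$

The proof is given in Appendix 1.

## 4. Exchange of Legs

### a) Legs, Markers and Cells

A *leg* is a triple $f=(A,g,B)$, where $A\in\mathcal A$, $g=uv\in E$, $B\in\mathcal B$, and the edges $Au$ and $vB$ are rare. We regard it as the path $A,u,v,B$. For each $g$, at least $9/16$ of the pairs $(A,B)$ give legs.

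A leg has $r$ ports, numbered in a fixed way. Its *left* ports are those of $Au$ and those of $g$ with numbers in $I$. The others are its *right* ports. For a set $X$ of legs, $G-X$ means $G$ with the break contacts of their edges deleted. We use the same notation for subgraphs of $G$.

Give every leg the mass $\nu(f)=1/(T_0^2|E|)$, so that the total mass is at most 1. For a set $K$ of nodes put
$$\mu(K)=\sum_f\nu(f)\cdot(\text{number of ports of } f \text{ in } K).$$
Thus $\mu(K)\le r$. Call $K$ *small* if $\mu(K)\le\theta$, and *large* otherwise.

We construct a set $R$ of break contacts, beginning with those of the switches. Suppose that, for some set $X$ of at most $m$ legs, one component of $G-R$ contains two large components of $G-R-X$. Then we add the break contacts of $X$ to $R$, and repeat. Each step lowers $\sum_K\max(\mu(K)-\theta,0)$, summed over the components of $G-R$, by at least $\theta$. The process therefore stops with $|R|\le2\kappa T_0+r^2m/\theta$. Put $G_1=G-R$. Then
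$$\text{if } |X|\le m,\text{ each component of } G_1 \text{ contains at most one large component of } G_1-X. \tag{2}$$

Extend $F-R$ to a spanning forest $F_1$ of $G_1$, by adding at most $|R|$ edges. The following nodes are called *markers*:

- the poles and the ports of the switches;
- the ends of the edges of $R$ and of the added edges;
- both ends of each path of $F$ which is large or contains one of the preceding nodes.

There are at most $\Lambda^{73}$ markers. A *cell* is a maximal interval of nodes containing no marker. A cell which meets a path of $F$ containing a marker is a subpath of that path. It lies in $F_1$, and is attached to the rest of $F_1$ only through its two bordering markers.

Call $g=uv\in E$ *clean* if no $D_l(g)$ contains a marker, and no rare edge $Au$ or $vB$ has a marker among its ports. By Lemma 1(b), the fraction of edges which are not clean is at most $(\kappa+1)\Lambda^{73}\varepsilon=o(1)$. A leg is clean if its middle edge is clean.

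For a clean leg, the cells of the left ports, or *left cells*, are determined by $A$ and $u$. The *right cells* are determined by $B$ and $w(g)$.

### b) Types and the Reduced Graph

A *piece* of a clean leg $f$ is a component of $F_1-f$ containing a port of $f$. It is *isolated* if it lies in a small component of $G_1-f$. Its *trace* is the set of markers in it. The *type* of $f$ records the following data:

- which pairs of its ports are joined by make contacts;
- the partition of its ports by the components of $G_1-f$, and which of these components are small;
- the partition of its ports by pieces;
- for each port, whether its cell is *cut*, that is, contains an edge of $F$ which is a contact of $f$;
- for each port, which of the two markers bordering its cell lie in its piece.

There are at most $r^{3r}2^{4r}<1/\eta_1$ types.

A set $X$ of at most $m$ clean legs is called *generic* if the legs have distinct rows and distinct columns, and no small component of $G_1-X$ contains ports of two different legs of $X$.

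Let $X$ be generic. A small component of $G_1-X$ containing a port of $f\in X$ is not touched by the contacts of the other legs. It is therefore a component of $G_1-f$, and a union of isolated pieces of $f$. Conversely, a port which lies in a small component of $G_1-f$ lies in a small component of $G_1-X$. Thus the isolated pieces of all the legs of $X$ are pairwise disjoint.

What remains of a component of $G_1$ after these pieces are removed is empty or connected in $G_1-X$. Indeed, a remaining component of $G_1-X$ is either large, and then (2) applies, or contains no port of $X$, and then is a whole component of $G_1$.

We now define a multigraph $\Gamma(X)$. Its *points* are the nonempty traces of the isolated pieces and the components of $G_1$.

- The *home* of a marker is the trace containing it, if there is one. Otherwise it is the marker's component in $G_1$.
- The *anchor* of a port in an isolated piece is the trace of that piece. If the trace is empty, the port has no anchor.
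- The anchor of any other port is its component in $G_1$.

Each contact of $R$ which does not belong to a switch gives an edge of $\Gamma(X)$ between the homes of its ends.

The other edges come from the legs. Link two ports of $f$ if they are joined by a make contact or lie in the same small component of $G_1-f$. Consider each class of the equivalence relation so generated. Join the anchors of its left ports to one another, and join the anchors of its right ports to one another. If both kinds of anchor occur, add one *crossing edge*, from the anchor of the first anchored left port to that of the first anchored right port. A leg has at most $r$ crossing edges, and we number them by their left ports.

Let $H(X)$ consist of the wires and closed contacts of $M$ when the edges of the legs of $X$ are present, with all contacts of switches omitted. It is obtained from $G_1-X$ by adding the make contacts of $X$ and the contacts of $R$ not belonging to switches. The preceding description therefore shows that
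$$\text{two markers are connected in } H(X) \text{ if and only if their homes are connected in } \Gamma(X). \tag{3}$$

### c) Effect of an Exchange

**Lemma 2.** *Let $X$ be generic, and let $f_a,f_b\in X$. Let $f_{ab}$ have the left cells of $f_a$ and the right cells of $f_b$, and let $f_{ba}$ have the left cells of $f_b$ and the right cells of $f_a$. Suppose that all four legs are clean and have the same type. Suppose also that the set $X'$, obtained by replacing $f_a,f_b$ by $f_{ab},f_{ba}$, is generic.*

*Then $\Gamma(X')$ has the same points and homes as $\Gamma(X)$. It is obtained from $\Gamma(X)$ by interchanging the right ends of each two equally numbered crossing edges of $f_a$ and $f_b$.*

*Proof.* A piece with nonempty trace contains a bordering marker of the cell of each of its ports. Thus the type shows which pieces have nonempty trace.

We first show that an isolated piece with nonempty trace cannot contain both a left port and a right port. Suppose that it does. Taking the bordering markers specified by the type, we find markers $x_a,x_b,z_a,z_b$ such that the corresponding pieces $P_a,P_b,P_{ab},P_{ba}$ of the four legs satisfy
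$$x_a,z_a\in P_a,\qquad x_b,z_b\in P_b,\qquad x_a,z_b\in P_{ab},\qquad x_b,z_a\in P_{ba}.$$
These pieces are subtrees of the forest $F_1$. Since $X$ is generic, $P_a$ and $P_b$ are disjoint. Each of $P_{ab}$ and $P_{ba}$ meets both of them, and so contains the unique path joining them. But $P_{ab}$ and $P_{ba}$ are disjoint, since $X'$ is generic. This is a contradiction.

Now consider an isolated piece with nonempty trace and only left ports. Replace each cell in a path containing markers by a single edge between its bordering markers. This turns those paths, with the modifications made in forming $F_1$, into a forest $F^*$ on the markers. The trace is a component of $F^*$ with the cut cells deleted.

Every cut cell adjacent to this component contains a port of the piece, and so is a left cell. The trace is therefore also a component of $F^*$ with only the cut left cells deleted. It contains a bordering marker specified by the type. Hence it is determined by the type and the left cells. The same argument applies on the right.

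A port outside the isolated pieces lies in a large path of $F$. Its cell therefore determines its component in $G_1$.

Thus $f_{ab}$ has the left anchors of $f_a$ and the right anchors of $f_b$, and symmetrically for $f_{ba}$. The collection of nonempty traces is unchanged. The classes of linked ports depend only on the type, and the lemma follows. ∎

**Lemma 3.** *There are distinct $A_1,\dots,A_T\in\mathcal A$, distinct $B_1,\dots,B_T\in\mathcal B$, clean legs $f_1,\dots,f_m$, and a collection of pairs $\{a,b\}$, called exchangeable, with the following properties.*

*(a) The leg $f_a$ leads from $A_{i(a)}$ to $B_{i(a)}$, for some index $i(a)$.*

*(b) For each exchangeable pair there are clean legs $f_{ab}$ and $f_{ba}$, having the same type as both $f_a$ and $f_b$. The leg $f_{ab}$ leads from $A_{i(a)}$ to $B_{i(b)}$, and has the left cells of $f_a$ and the right cells of $f_b$. The same holds with $a$ and $b$ interchanged.*

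*(c) Call a set admissible if it is obtained from $X_0=\{f_1,\dots,f_m\}$ by replacing $f_a,f_b$ by $f_{ab},f_{ba}$ for some disjoint exchangeable pairs, possibly none. Every admissible set is generic.*

*(d) Any $3\eta_2m$ of the numbers $1,\dots,m$ include an exchangeable pair with $i(a)=i(b)$. Any $36\eta_1m$ of them include an exchangeable pair with $i(a)\ne i(b)$.*

The proof is given in Appendix 2.

## 5. Proof of the Theorem

### a) Reduction to Connections Between Terminals

By Lemma 2, all the graphs $\Gamma(X)$ with $X$ admissible have the same points and homes. Call the homes of the poles and of the ports of the switches *terminals*. Their number is at most $h=2\kappa T_0+2$. A subgraph $\Phi$ of $\Gamma(X)$ is called *sufficient* if it connects every two terminals which are connected in $\Gamma(X_0)$.

It is enough to find an admissible $X$ such that $\Gamma(X)$ has a sufficient subgraph and $X$ contains a leg from $A_i$ to $B_j$ with $i\ne j$. To see this, let $s'A_i$ and $B_jt'$ be the only switches present. With the legs $X_0$, the vertices $s$ and $t$ are disconnected, so $M$ conducts. By (3) and sufficiency, $M$ also conducts with the legs $X$. But that input contains a path
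$$s,\ s',\ A_i,\ u,\ v,\ B_j,\ t',\ t,$$
contrary to the hypothesis.

Consider the admissible sets $X$ obtained using only exchanges with $i(a)=i(b)$, together with sufficient subgraphs $\Phi\subset\Gamma(X)$. Choose $X$ and $\Phi$ to minimize
$$(\text{number of crossing edges in }\Phi)+8r\cdot(\text{number of exchanges}). \tag{4}$$
The choice $X=X_0$ shows that the minimum is at most $rm$. Hence there are at most $m/8$ exchanges, and at least $3m/4$ of the original legs are *untouched*.

After deleting superfluous edges, $\Phi$ is a forest whose leaves are terminals. Divide it at the terminals and at the branch points into at most $2h$ edge-disjoint paths, called *chains*. Orient each chain. A graph which connects the two ends of every chain is sufficient.

For an untouched leg and a chain, form the *list* of the numbers of the leg's crossing edges on that chain. We write them in order of passage, and record whether each is passed from left to right or from right to left. Call the leg *even* if all its lists have even length, and *odd* otherwise.

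We shall repeatedly use the following observation. Suppose that an exchangeable pair of untouched legs have the same list on a chain. Close the chain by a fictitious arc from its end to its beginning, and regard it as a cyclic permutation of its points. By Lemma 2, the exchange interchanges the heads of each two corresponding arcs. It therefore multiplies the permutation by one transposition for each entry of the list. The fictitious arc still lies on a cycle, so *the ends of the chain remain connected*.

### b) There Are Few Odd Legs

We claim that at most $m/4$ untouched legs are odd. Suppose otherwise.

Call two legs *close* if they have crossing edges on one chain with at most $8r$ crossing edges between them. A leg is close to at most $18r^2$ others. The number of possible assignments of lists to the chains is at most
$$(4h+1)^r\,r!\le2^{10\kappa^4}.$$
We can therefore find at least
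$$\frac{m}{4\cdot2^{10\kappa^4}(18r^2+1)}\ge3\eta_2m$$
odd legs, no two of which are close, which have the same list on every chain. By Lemma 3(d), two of them, $f_a$ and $f_b$, are exchangeable with $i(a)=i(b)$.

Make this exchange, and replace their crossing edges in $\Phi$ by the new ones. The number of crossing edges is unchanged, and the ends of every chain remain connected. On a chain where the common list has odd length, the sign of the permutation changes. The permutation is then no longer a single cycle, so it has a cycle $Z$ which avoids the fictitious arc.

The arcs of $f_a$ and $f_b$ divide the old chain into segments, and $Z$ consists of such segments joined by new arcs. Suppose that a segment of $Z$ lies between the $l$-th and $(l+1)$-th arcs of one leg. Then the next segment of $Z$ begins at the head of the $(l+1)$-th arc of the other leg. If every segment of $Z$ were of this kind, $l$ would increase indefinitely around $Z$.

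Thus $Z$ contains a segment lying between an arc of $f_a$ and an arc of $f_b$. Since the legs are not close, this segment has more than $8r$ crossing edges. Deleting the edges of $Z$ leaves a sufficient subgraph and lowers (4). This contradiction proves the claim.

### c) The Last Exchange

At least $m/2$ untouched legs are therefore even. Number the nonempty lists of each such leg in the order of their smallest entries. The resulting sequence of lists, with the names of the chains omitted, is called the *shape* of the leg. There are at most $(2r^2+1)^r$ shapes.

Color the chains independently and uniformly with the colors $1,\dots,r$. With probability at least $r^{-r}$, a given leg has its $l$-th list on a chain of color $l$ for every $l$. Hence, for some coloring, at least
$$\frac{m}{2r^r(2r^2+1)^r}\ge36\eta_1m$$
even legs have this property and have the same shape. By Lemma 3(d), two of them, $f_a$ and $f_b$, are exchangeable with $i(a)\ne i(b)$. Make this exchange.

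Let the $l$-th lists of $f_a$ and $f_b$ lie on the chains $Q$ and $Q'$. By the coloring, these chains carry no other crossing edges of the two legs. If $Q=Q'$, its ends remain connected, by the observation in subsection a).

If $Q\ne Q'$, start at the beginning of $Q$. At the tail of each arc of the list, the new edge leads to the head of the corresponding arc on the other chain. Continue along that chain to the next arc of the list. Since the list has even length, we finish on $Q$ and reach its end. The same applies to $Q'$.

The ends of all chains thus remain connected. The new set is admissible, its graph has a sufficient subgraph, and it contains a leg from $A_{i(a)}$ to $B_{i(b)}$. By subsection a), this is impossible. The theorem is proved. ∎

## SUMMARY

1. The ratio $L(\bar f)/L(f)$ is unbounded for unrestricted contact circuits. No method of inversion can keep the number of contacts within a constant factor of the original number.

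2. The gap occurs for the complete network on $n$ nodes, and exceeds $(\log n)^{1/30}$ for large $n$. The same function shows that deterministic branching programs can be larger than contact circuits by an unbounded factor.

3. The exponent $1/30$ has not been optimized, and the true growth of the ratio, between this bound and a polynomial, is not determined here. The proof uses conduction in both directions, and does not cover inverse circuits containing rectifiers.

## APPENDIX 1

**Proof of Lemma 1.** Let $E_0$ be the set of all rare edges between $U$ and $V$. For each $l$, rank these edges, starting from 0, by the position of their $l$-th ports, and divide the ranks by $|E_0|$. Each edge becomes a point of $[0,1)^\kappa$.

An interval of *depth* $a$, where $0\le a\le\kappa^{13}$, is an interval $[j\Lambda^{-a},(j+1)\Lambda^{-a})$. It contains the $l$-th coordinates of at most $2N^2\Lambda^{-a}$ edges. We identify it with the shortest interval of nodes containing the corresponding ports. For fixed $l$, different intervals of the same depth give disjoint intervals of nodes.

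*First step.* For each row choose a box, with sides of depths $a_1,\dots,a_\kappa$, which maximizes
$$(\text{number of edges of this row in the box})\cdot\Lambda^{(a_1+\dots+a_\kappa)/\kappa^6}.$$
Retain only the edges of the row which lie in its box. Comparison with the whole cube shows that at least $\frac12N\Lambda^{-\kappa^8}$ edges are retained. Comparison with smaller boxes gives the following property:

(∗) If $a_l+\kappa^7\le\kappa^{13}$, each subinterval of the $l$-th side of depth $a_l+\kappa^7$ contains at most a fraction $\Lambda^{-\kappa}$ of the retained edges of the row.

By the pigeonhole principle, we can keep at least $N/\Lambda$ rows which have the same depths $a_1,\dots,a_\kappa$ and between $d$ and $2d$ retained edges each, where $d\ge N\Lambda^{-\kappa^8-1}$.

*Second step.* Begin with $J$ empty. Suppose that, for some $l\notin J$, one interval is the $l$-th side for more than a fraction $\Lambda^{-\kappa^{11}}$ of the current rows. Keep only those rows, put $l$ in $J$, and repeat. We finish with a set $U_1$ of rows, with $|U_1|\ge N\Lambda^{-\kappa^{12}-1}$. Let $I$ be the complement of $J$.

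For $l\in J$, the common $l$-th side contains at least $|U_1|d$ edges. Thus $|U_1|d\le2N^2\Lambda^{-a_l}$, which gives $a_l\le2\kappa^{12}$. Hence (∗) applies.

For $l\in J$, let $D_l(g)$ be the interval of depth $a_l+\kappa^7$ containing the $l$-th coordinate of $g$. For $l\in I$, let it be the $l$-th side of the box of the row. Then (a) holds, and $w$ takes at most $N\Lambda^{\kappa^8}$ values.

*Third step.* Begin with $U'=U_1$, and let $E$ consist of the retained edges of these rows. Suppose that (c) fails for some function $y$. Call an edge *bad* if its set $E_{y,w}$ violates (1). There are more than $\eta|E|$ bad edges. Hence, for some value of $y$, with set of rows $U'_y$, the number of bad edges is at least
$$\tfrac12\eta|E|\max\big(|U'_y|/|U'|,\ \Lambda^{-\kappa^2}\big).$$
Replace $U'$ by $U'_y$, replace $E$ by these bad edges, and repeat.

One such replacement has three effects:

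- $|E|/|U'|$ is multiplied by at least $\eta/2$;
- $|E|$ is multiplied by at least $\Lambda^{-\kappa^2-1}$;
- $|W|$ is divided by at least $\Lambda$, since fewer than $|W|/\Lambda$ values of $w$ can violate (1) for one value of $y$.

Edges of one row have different columns, so we always have $|W|\ge|E|/|U'|$. After $j$ replacements, therefore,
$$d(\eta/2)^j\le N\Lambda^{\kappa^8-j}.$$
Since $\eta/2\ge\Lambda^{-1/2}$, this gives $j\le5\kappa^8$. The process stops, and (c) then holds. As $(\eta/2)^{5\kappa^8}\ge1/\Lambda$, the final set satisfies
$$|E|\ge|U'|d/\Lambda,\qquad |E|\ge|U_1|d\,\Lambda^{-6\kappa^{10}}. \tag{5}$$

It remains to check (b). For $l\in J$, property (∗) shows that at most $2d|U'|\Lambda^{-\kappa}$ edges have a given $D_l$. For $l\in I$, the second step shows that at most $2d|U_1|\Lambda^{-\kappa^{11}}$ edges do. By (5), both numbers are at most $\varepsilon|E|$. Finally, a row or column meets at most $N$ edges, whereas $|E|\ge N^2\Lambda^{-2\kappa^{12}}\ge N/\varepsilon$. ∎

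## APPENDIX 2

### a) Two Auxiliary Facts

For a nonnegative function $\psi$ on a product of two finite probability spaces, two applications of the Cauchy–Schwarz inequality give
$$\mathbf E\,\psi(y,w)\psi(y,w')\psi(y',w)\psi(y',w')\ge(\mathbf E\psi)^4, \tag{6}$$
where $y,y',w,w'$ are independent.

**Lemma 4.** *Let a symmetric relation be given on a finite probability space. Suppose that, in every set of measure at least $\beta$, the ordered related pairs have product measure at least $\gamma$. Take $q\ge(\beta\gamma)^{-3}$ independent samples. Then, with probability tending to 1 as $\beta\gamma\to0$, any $3\beta q$ of the samples include two, with different indices, which are related.*

*Proof.* Consider a collection of samples no two of which are related. Start with the whole space as the current set. Call a point of the current set *rich* if it is related to a part of that set of measure at least $\gamma$. By hypothesis, the points of the current set which are not rich have total measure less than $\beta$.

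If some unselected sample in the collection is rich, select it and remove from the current set all points related to it. The other unselected samples of the collection remain in the current set. This can be repeated at most $1/\gamma$ times. At the end, the unselected samples of the collection lie in a set of measure less than $\beta$, which is determined by the sequence of selected samples.

There are at most $(q+1)^{1/\gamma}$ possible sequences of selected indices. For each of them, Hoeffding's inequality bounds by $e^{-2\beta^2q}$ the probability that more than $2\beta q$ other samples lie in the resulting set. The sum of these probabilities tends to zero. Outside the exceptional event, the collection has at most $2\beta q+1/\gamma<3\beta q$ members. ∎

### b) Choice of the Vertices $A_i$ and $B_i$

For a clean edge $g$, color $(A,B)\in\mathcal A\times\mathcal B$ by the type of $(A,g,B)$, using an extra color if this triple is not a leg. There are at most $1/\eta_1$ colors. Say that $(A,B)$ and $(A',B')$ *agree at $g$* if these two pairs and the pairs $(A,B')$, $(A',B)$ all have the same color.

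A set of density at least $\eta_1$ has a subset of one color with density at least $\eta_1^2$. By (6), Lemma 4 applies to this relation with $\beta=\eta_1$ and $\gamma=\eta_1^8$.

Choose $T$ independent uniform pairs $(A_i,B_i)$. Call $g$ *good* if it is clean and any $3\eta_1T$ of these pairs include two which agree at $g$. Each clean edge is good with probability $1-o(1)$. Put
$$\Omega=\{(i,g):\ g\text{ is good and }(A_i,g,B_i)\text{ is a leg}\}.$$
The expectation of $|\Omega|/(T|E|)$ is at least $9/16-o(1)$. With probability $1-o(1)$, the $A_i$ are distinct and the $B_i$ are distinct. Fix a choice for which they are distinct and $|\Omega|\ge T|E|/2$.

### c) The Relation of Exchangeability

Fix indices $i,j$, possibly equal, and a type $\tau$. Let $E^{ij\tau}$ consist of the clean edges $g$ for which all triples $(A,g,B)$, with $A\in\{A_i,A_j\}$ and $B\in\{B_i,B_j\}$, are legs of type $\tau$.

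For a row $u$, let $y(u)$ list the cells containing its intervals $D_l$, for $l\in I$, and the cells of the ports of $A_iu$ and $A_ju$. We use a blank symbol where a cell is undefined. This function has at most $(\Lambda^{73}+2)^{3\kappa}\le\Lambda^{\kappa^2}$ values.

Let $c(y,w)$ be the number of edges of $E^{ij\tau}$ with the values $y,w$. Call $(y,w)$ *moderate* if
$$\Lambda^{-1}\le c(y,w)\,|W|/|E_y|\le\Lambda .$$
Write $(i,g)\sim(j,g')$ if, for some $\tau$, both edges belong to $E^{ij\tau}$ and all four pairs formed from $y(g),y(g')$ and $w(g),w(g')$ are moderate. This relation is symmetric.

We claim that
$$\begin{gathered}\text{if } E'\subset E^{ij\tau}\text{ and }|E'|\ge4\eta|E|,\text{ then } (i,g)\sim(j,g')\\ \text{for at least } 16\eta^4\Lambda^{-2}|E|^2\text{ ordered pairs } g,g'\in E'.\end{gathered} \tag{7}$$

Remove from $E'$ the edges whose own pair $(y,w)$ is not moderate. By Lemma 1(c), at most $\eta|E|$ edges violate the upper bound. Summation over $y$ and $w$ shows that at most $|E|/\Lambda\le\eta|E|$ violate the lower bound.

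Let $\psi(y,w)$ be $|W|/|E_y|$ times the number of remaining edges with the values $y,w$. Give $y$ the probability $|E_y|/|E|$, and give $w$ the uniform distribution on $W$. Then $\psi\le\Lambda$ and $\mathbf E\psi\ge2\eta$, and $\psi$ is nonzero only on moderate pairs. By (6),
$$\mathbf E\big[\psi(y,w)\psi(y',w')\,\mathbf 1\{\psi(y,w')>0,\ \psi(y',w)>0\}\big]\ge16\eta^4\Lambda^{-2}.$$
The left side, multiplied by $|E|^2$, counts pairs of the required kind. This proves (7).

Give $\Omega$ the uniform distribution. The pairs supplied by (7), when they belong to $\Omega\times\Omega$, have product measure at least $16\eta^4\Lambda^{-2}T^{-2}\ge\Lambda^{-3}$. We use this in two ways.

First, let $\Omega'\subset\Omega$ have measure at least $\eta_2$. For some $i$ and $\tau$, at least $\frac12\eta_1\eta_2|E|\ge4\eta|E|$ edges $g\in E^{ii\tau}$ satisfy $(i,g)\in\Omega'$. Thus $\Omega'$ contains related pairs with equal indices, of product measure at least $\Lambda^{-3}$.

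Second, let $\Omega'$ have measure at least $12\eta_1$. Then at least $3\eta_1|E|$ edges each occur in $\Omega'$ with at least $3\eta_1T$ indices. These edges are good. For each of them there are therefore $i\ne j$ and $\tau$ such that $g\in E^{ij\tau}$ and $(i,g),(j,g)\in\Omega'$. One triple $i,j,\tau$ serves for at least $3\eta_1^2T^{-2}|E|\ge4\eta|E|$ edges. Thus $\Omega'$ contains related pairs with unequal indices, of product measure at least $\Lambda^{-3}$.

Now take independent samples $(i(a),g_a)$ from $\Omega$, for $a=1,\dots,m$. Put
$$f_a=(A_{i(a)},g_a,B_{i(a)}),$$
and call $\{a,b\}$ exchangeable if the two samples are related. Property (a) of Lemma 3 holds. Apply Lemma 4 twice, to the relation restricted to equal indices and to the relation restricted to unequal indices. This shows that (d) holds with probability $1-o(1)$.

For an exchangeable pair, write $i=i(a)$ and $j=i(b)$. Choose $g_{ab}$ uniformly among the edges of $E^{ij\tau}$ with the values $y(g_a),w(g_b)$. Choose $g_{ba}$ uniformly among those with the values $y(g_b),w(g_a)$. These sets are nonempty by moderation, and all the choices are made independently. Put
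$$f_{ab}=(A_i,g_{ab},B_j),\qquad f_{ba}=(A_j,g_{ba},B_i).$$
Property (b) follows from the definitions of $y$, $w$ and $E^{ij\tau}$.

### d) All Admissible Sets Are Generic

Say that a leg $f$ is *apart* from a set $S$ of legs if the following two conditions hold:

- its row and column differ from those of the legs of $S$;
- no small component of $G_1-S-f$ contains both a port of $f$ and a port of a leg of $S$.

A set $X$ of at most $m$ clean legs is generic if each $f\in X$ is apart from some $S\supset X\setminus\{f\}$. Indeed, let $K$ be a small component of $G_1-X$ containing a port of $f$. The component $K'$ of that port in $G_1-S-f$ lies in $K$. It is therefore small, and contains no port of $S$. Hence $K'$ is a component of $G_1-f$, and so contains $K$. Thus $K=K'$, as required.

For any fixed $S$ we have
$$\nu\{f:\ f\text{ is not apart from }S\}\le2|S|(r\theta+\varepsilon). \tag{8}$$
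Coincidences of rows and columns contribute at most $2|S|\varepsilon$, by Lemma 1(b).

For the second condition, fix a node $x$. Let $\mathcal E$ be the set of legs $f$ for which the component $K_f$ of $x$ in $G_1-S-f$ is small and contains a port of $f$. Let $f,f'\in\mathcal E$. If $f'$ has no port in $K_f$, then $K_f\subset K_{f'}$, so $f$ has a port in $K_{f'}$. Thus one of the two legs always has a port in the small set belonging to the other.

The legs having a port in a given small set have mass at most $\theta$. Hence $\nu(\mathcal E)^2\le2\theta\,\nu(\mathcal E)$, so that $\nu(\mathcal E)\le2\theta$. Summing over the at most $r|S|$ ports $x$ of $S$ proves (8).

We next compare our random legs with $\nu$. The distribution of $f_a$ is at most $\Lambda\nu$. Consider the event that $\{a,b\}$ is exchangeable and $(f_{ab},f_{ba})$ is a specified pair of legs. This pair determines $i$, $j$, $\tau$ and the values $(y,w')$, $(y',w)$ of its middle edges. By moderation, the probability of the event is at most
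$$\frac1{|\Omega|^2}\cdot\frac{c(y,w)\,c(y',w')}{c(y,w')\,c(y',w)}\le\frac{\Lambda^4}{|\Omega|^2}.$$
This is at most $\Lambda^5$ times the $\nu\times\nu$ mass of the specified pair.

We have constructed at most $m^2$ legs in all. We impose the following requirements.

- Each $f_a$ is apart from the set of all constructed legs whose subscripts do not include $a$.
- Each $f_{ab}$ is apart from the set consisting of $f_{ba}$ and all constructed legs whose subscripts include neither $a$ nor $b$.

In the first requirement, $f_a$ is independent of the other legs mentioned. In the second, the pair $(f_{ab},f_{ba})$, together with the event that it is defined, is independent of the other legs mentioned. By (8) and the comparison with $\nu$, the probability that any requirement fails is at most
$$m^2\cdot\Lambda^5\cdot2m^2(r\theta+\varepsilon)=2\Lambda^{53}(r\Lambda^{-60}+\Lambda^{-\kappa/2})=o(1).$$

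When all the requirements hold, every admissible set is generic, since its exchanges involve disjoint pairs. Properties (a)–(d) therefore hold simultaneously for some choice. Lemma 3 is proved. ∎

## LITERATURE CITED

[1] C. E. Shannon, "A symbolic analysis of relay and switching circuits," Trans. AIEE 57 (1938).

[2] H. Whitney, "Non-separable and planar graphs," Trans. Amer. Math. Soc. 34 (1932).

[3] I. L. Oifa, "Inversion as a way to rationalize class H relay circuits," Automation and Remote Control 20, 12 (1959).

[4] R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lovász and C. Rackoff, "Random walks, universal traversal sequences, and the complexity of maze problems," Proc. 20th FOCS (1979).

[5] N. Nisan and A. Ta-Shma, "Symmetric logspace is closed under complement," Proc. 27th STOC (1995).

[6] M. Karchmer and A. Wigderson, "Monotone circuits for connectivity require super-logarithmic depth," SIAM J. Discrete Math. 3 (1990).

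[7] M. Grigni and M. Sipser, "Monotone complexity," in: Boolean Function Complexity, edited by M. S. Paterson (Cambridge University Press, 1992).

[8] S. Jukna, "A note on read-$k$ times branching programs," RAIRO Theoret. Informatics Appl. 29 (1995).

[9] OpenAI, "An exponential state lower bound for two-way nondeterministic complementation," preprint, github.com/openai/math (2026).

[10] E. I. Nechiporuk, "On a Boolean function," Doklady Akad. Nauk SSSR 169 (1966).

[11] P. Beame, N. Grosshans, P. McKenzie and L. Segoufin, "Nondeterminism and an abstract formulation of Nečiporuk's lower bound method," arXiv:1608.01932 (2016).

[12] A. A. Razborov, "Lower bounds on the size of switching-and-rectifier networks for symmetric Boolean functions" [in Russian], Matem. Zametki 48, 6 (1990).

[13] M. Karchmer and A. Wigderson, "On span programs," Proc. 8th Structure in Complexity Theory Conference (1993).

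[14] R. Fagin, L. Stockmeyer and M. Vardi, "On monadic NP vs. monadic co-NP," Information and Computation 120 (1995).

[15] H. A. Rollik, "Automaten in planaren Graphen," Acta Informatica 13 (1980).

[16] N. Alon and W. Maass, "Meanders and their applications in lower bounds arguments," J. Comput. System Sci. 37 (1988).

[17] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," Ann. of Math. 194 (2021).

[18] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," Discrete Math. 41 (1982).

[19] O. Goldreich, S. Goldwasser and D. Ron, "Property testing and its connection to learning and approximation," J. ACM 45 (1998).
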